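# The Last Iterate of the Inexact Double Primal-Dual Algorithm: Sharp Rates for Arbitrary Tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact double primal-dual algorithm of Fang and Chen for convex-concave problems with bilinear coupling $A$ in Hilbert spaces. Assume that a saddle point exists and that the proximal parameters satisfy $rs>3\|A\|^2$; the constant $3$ cannot be lowered. For every iteration count and all tolerance sequences, we determine the worst-case regularized gap of the last iterate, up to factors depending only on the step-size ratio. This gap has the scale of a squared residual. The formula gives a necessary and sufficient condition on the tolerances for the gap to vanish on all such problems. The gap is $O(1/N)$ for primal tolerances $k^{-\beta}$ and dual tolerances $k^{-\alpha}$ with $\beta>1$ and $\alpha>2$, and both thresholds are sharp. The ergodic estimate of Fang and Chen holds on the same step-size range, up to a constant. Under their summability assumptions, the whole sequence converges weakly.

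## 1. Introduction

Total variation models in image restoration are commonly solved by primal-dual methods [2]. Their proximal subproblems often need an inner solver, which is stopped at a prescribed tolerance. One would like to know how these tolerances affect the last image computed. We consider the problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ L(x,y):=\theta_1(x)-\langle y,Ax\rangle-\theta_2(y).\tag{1}$$

Here $\mathcal X,\mathcal Y$ are real Hilbert spaces, $A$ is bounded and linear, and $\theta_1,\theta_2$ are proper, lower semicontinuous and convex. Constraints are included as indicator functions. Throughout, (1) is assumed to have a saddle point.

Rasch and Chambolle [3] proved ergodic rates for an inexact version of the method in [2]. Wang and He [4] studied exact methods that extrapolate both variables. Fang and Chen [1] combined these ideas in Algorithm 1 below, with primal tolerances $\delta_k$ and dual tolerances $\varepsilon_k$. For $r,s>\|A\|^2+1$, they give an $O(1/N)$ ergodic rate when $\sum\sqrt{\varepsilon_k}$ and $\sum\delta_k$ are finite. Their theorem states that weak cluster points of the averages are then saddle points, with convergence of the iterates in finite dimensions.

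Without errors, Algorithm 1 is an instance of forward-reflected-backward splitting, which converges for $rs>4\|A\|^2$ [5]. Shehu [6] showed that the corresponding constant is sharp for general monotone inclusions, and that a planar rotation has the threshold $3$ in place of $4$. An $O(1/N)$ last-iterate squared residual is known for the exact projected method when $rs>(1+\sqrt2)^2\|A\|^2$ [7]; see [8] for inclusions.

For inexact averaged nonexpansive iterations with perturbations of size $\epsilon_k$, Liang, Fadili and Peyré [9] obtained this rate when $\sum k\epsilon_k<\infty$. Under a boundedness assumption, Bravo, Cominetti and Pavez-Signé [10] bounded the residual by a multiple of $N^{-1/2}+\sum_k\epsilon_k(N+1-k)^{-1/2}$ plus the current error. These are the closest last-iterate results known to us. They treat a tolerance $\delta_k$ as a perturbation of size $\sqrt{\delta_k}$. For $\delta_k=k^{-\beta}$, they therefore need $\beta>2$ to preserve the rate.

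We prove that, for $rs>3\|A\|^2$, the worst-case regularized gap of the $N$-th iterate has exactly the order

$$\Omega_N:=\frac{R^2}{N}+\sum_{k=1}^N\frac{\delta_k}{N+1-k}+\sum_{k,l=1}^N\frac{\sqrt{\varepsilon_k\varepsilon_l}}{N+1-\min(k,l)},\tag{2}$$

where $R$ bounds the initial distance to a saddle point (Theorems 3.1 and 4.1). The tolerances need not be summable or monotone. In particular, $\beta>1$ suffices in the example above. The last term of (2) is at most $\big(\sum_k\sqrt{\varepsilon_k/(N+1-k)}\big)^2$, the square of the sum in [10]. The step-size range contains that of [1], because $(\|A\|^2+1)^2\ge4\|A\|^2$. The upper bound also holds for the inexact Chambolle–Pock method when $rs>\|A\|^2$ (Corollary 3.1).

Our proof uses a multiplier of Zames–Falb type [11], a tool applied to optimization algorithms in [12]. Harmonic weights like those in (2) are familiar from last-iterate bounds for subgradient methods [13,14]. Direct sums of rotations, which we use for the lower bounds, appear in [15].

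The method is as follows. The symbols $\approx_1$ and $\approx_2$ are defined in Section 2.

**Algorithm 1** (inexact double primal-dual algorithm [1])

Step 1: Fix $r,s>0$ and tolerances $\delta_k,\varepsilon_k\ge0$.

Step 2: Take starting points $(x^{-1},y^{-1})$ and $(x^0,y^0)$.

Step 3: For $k=1,2,\dots$, compute

$$x^k\approx_2^{\delta_k}\operatorname{prox}_{\theta_1/r}\big(x^{k-1}+r^{-1}A^*(2y^{k-1}-y^{k-2})\big),$$

$$y^k\approx_1^{\varepsilon_k}\operatorname{prox}_{\theta_2/s}\big(y^{k-1}-s^{-1}A(2x^{k-1}-x^{k-2})\big).$$

The display in [1] defines the extrapolated dual point but omits it from the primal step. We include it, following the description of the method there. A *run* is any sequence satisfying Step 3.

## 2. Preliminaries

Let $h$ be proper, lower semicontinuous and convex, and let $\tau>0$. The point $\operatorname{prox}_{\tau h}(y)$ minimizes $h+\frac1{2\tau}\|\cdot-y\|^2$. We use the notions of approximation in [3].

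**Definition 2.1.** For $\varepsilon\ge0$ and $z\in\operatorname{dom}h$, the set $\partial_\varepsilon h(z)$ consists of all $g$ such that $h(z')\ge h(z)+\langle g,z'-z\rangle-\varepsilon$ for every $z'$.

**Definition 2.2.** We write $z\approx_1^\varepsilon\operatorname{prox}_{\tau h}(y)$ if $z$ minimizes $h+\frac1{2\tau}\|\cdot-y\|^2$ to within $\varepsilon$. We write $z\approx_2^\varepsilon\operatorname{prox}_{\tau h}(y)$ if $(y-z)/\tau\in\partial_\varepsilon h(z)$.

**Lemma 2.1** ([16]; see also [3]). *If $z\approx_1^\varepsilon\operatorname{prox}_{\tau h}(y)$, then $(y-z-q)/\tau\in\partial_\varepsilon h(z)$ for some $q$ with $\|q\|\le\sqrt{2\tau\varepsilon}$.*

Give $Z=\mathcal X\times\mathcal Y$ the Hilbert norm $\|(x,y)\|^2=r\|x\|^2+s\|y\|^2$. All operations on $Z$ refer to this norm. For $z=(x,y)$, put

$$\theta(z)=\theta_1(x)+\theta_2(y),\qquad Kz=(-r^{-1}A^*y,\ s^{-1}Ax).$$

Fix $\ell>0$ with $\|A\|\le\ell$, and set $t=\ell/\sqrt{rs}$. Then $K^*=-K$ and $\|K\|\le t$. For $z,z'\in\operatorname{dom}\theta$,

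$$L(x,y')-L(x',y)=\theta(z)-\theta(z')+\langle Kz,z-z'\rangle.\tag{3}$$

**Definition 2.3** (cf. [17]). The *regularized gap* at $z\in\operatorname{dom}\theta$ is

$$G(z)=\sup_{z'\in\operatorname{dom}\theta}\Big\{L(x,y')-L(x',y)-\tfrac12\|z'-z\|^2\Big\}.$$

**Lemma 2.2.** *Let $z,z'\in\operatorname{dom}\theta$ and $g\in\partial_\eta\theta(z)$. Then*

$$\tfrac12\|z-\operatorname{prox}_\theta(z-Kz)\|^2\le G(z)\le\tfrac12\|g+Kz\|^2+\eta,$$

$$L(x,y')-L(x',y)\le G(z)+\|z'-z\|\sqrt{2G(z)}.$$

**Proof.** By (3), the function maximized in Definition 2.3 is $1$-strongly concave, vanishes at $z$, and has maximizer $\operatorname{prox}_\theta(z-Kz)$. This gives the lower bound. The upper bound holds because (3) is at most $\langle g+Kz,z-z'\rangle+\eta$. Testing at $z+\lambda(z'-z)$ and using concavity bounds (3) by $G(z)/\lambda+\lambda\|z'-z\|^2/2$. Minimizing over $\lambda\in(0,1]$ gives the last claim. ∎

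Thus $G=O(1/N)$ gives the rate $O(N^{-1/2})$ for the residual and for the ordinary gap on bounded sets.

For a nonnegative sequence $\epsilon$, define

$$S_N(\epsilon)=\sum_{k,l=1}^N\frac{\epsilon_k\epsilon_l}{N+1-\min(k,l)}.$$

**Lemma 2.3.** *We have $S_N(\epsilon+\epsilon')\le2S_N(\epsilon)+2S_N(\epsilon')$ and*

$$\frac1N\Big(\sum_{k=1}^N\epsilon_k\Big)^2\le S_N(\epsilon)\le4\sum_{k=1}^N\epsilon_k^2.$$

*If $\epsilon$ is nonincreasing, then $S_N(\epsilon)\le\frac2N(\sum_{k=1}^N\epsilon_k)^2$.*

**Proof.** With $\epsilon_k=0$ for $k\le0$,

$$S_N(\epsilon)=\sum_{n\ge1}\frac1{n(n+1)}\Big(\sum_{N-n<k\le N}\epsilon_k\Big)^2.$$

This gives the first claim and, by Hardy's inequality, the upper bound with constant $4$. The lower bound is immediate from the definition. Finally, $S_N(\epsilon)\le2\sum_k\epsilon_k\frac1{N+1-k}\sum_{l=k}^N\epsilon_l$, and tail averages of a nonincreasing sequence are at most the full average. ∎

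## 3. Convergence Analysis

Except in Corollary 3.1, we assume $t<1/\sqrt3$ in this section. The letter $C$ denotes constants depending only on $t$. For sequences $w$ in $Z$, put

$$(\nabla w)_k=w_k-w_{k-1},\qquad (Dw)_k=(\nabla w)_k+K(2w_{k-1}-w_{k-2}),$$

$$(Mw)_k=5w_k-3w_{k-1}-w_{k+3}.$$

Let $z^k=(x^k,y^k)$ be a run, and let $\eta_k=\delta_k+\varepsilon_k$. By Lemma 2.1, there are $\hat e_k$ with $\|\hat e_k\|\le\sqrt{2\varepsilon_k}$ such that

$$\hat g_k:=\hat e_k-(z^k-z^{k-1})-K(2z^{k-1}-z^{k-2})\in\partial_{\eta_k}\theta(z^k).$$

Fix a saddle point $z^*$ and a number $R\ge\max\{\|z^0-z^*\|,\|z^{-1}-z^*\|\}$. Define

$$f(z)=\theta(z^*+z)-\theta(z^*)+\langle Kz^*,z\rangle.$$

Then $f\ge f(0)=0$ and $f(z-z^*)=L(x,y^*)-L(x^*,y)$.

For $k\ge1$, put $z_k=z^k-z^*$ and $g_k=\hat g_k+Kz^*$. For $k\le0$, set $z_k,g_k,e_k,\eta_k$ equal to zero. We absorb the starting points into the errors by setting

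$$e_1=\hat e_1+(z^0-z^*)-K(2z^0-z^{-1}-z^*),\qquad e_2=\hat e_2+K(z^0-z^*),$$

and $e_k=\hat e_k$ for $k\ge3$. Then

$$g_k=e_k-(Dz)_k\in\partial_{\eta_k}f(z_k)\qquad(k\in\mathbb Z),\tag{4}$$

$$\|e_k\|\le\sqrt{2\varepsilon_k}+3R\,\mathbf 1_{\{k\le2\}}\qquad(k\ge1).\tag{5}$$

Finally, put $v=\nabla z$, $a=\nabla v$ and

$$h_k=g_k+Kz_k=e_k-v_k+Ka_k.\tag{6}$$

Lemma 2.2 gives $G(z^k)\le\frac12\|h_k\|^2+\eta_k$, so our task is to bound $h_N$.

**Lemma 3.1.** *Let $\gamma=(1-\sqrt3\,t)/2$. Every $w\in\ell^2(\mathbb Z;Z)$ satisfies*

$$\sum_k\langle(Dw)_k,(Mw)_k\rangle\ge\gamma\sum_k\|(\nabla w)_k\|^2.$$

**Proof.** Complexify $Z$ and write $K=iJ$, where $J$ is self-adjoint and $\|J\|\le t$. The Fourier symbols of $D$ and $M$ are

$$1-e^{-i\vartheta}+i(2e^{-i\vartheta}-e^{-2i\vartheta})J\quad\text{and}\quad5-4\cos^3\vartheta+4i\sin^3\vartheta.$$

By Parseval's identity, the left side equals

$$\frac1{2\pi}\int_{-\pi}^{\pi}(1-\cos\vartheta)\big(P\|\hat w\|^2+Q\langle J\hat w,\hat w\rangle\big)\,d\vartheta,$$

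where, with $u=2\cos\vartheta$,

$$P=9+2u-u^2-u^3,\qquad Q=2(7+3u-u^3)\sin\vartheta.$$

We have $P=1+(2-u)(u^2+3u+4)\ge1$. Since $Q^2=(4-u^2)(7+3u-u^3)^2$, expansion gives

$$3P^2-Q^2=(u-1)^2\big[(u^3+u^2-3u-6)^2+(u^2-3)^2+(u-1)^2+1\big]\ge0.$$

Hence $P-t|Q|\ge(1-\sqrt3\,t)P\ge2\gamma$. The claim follows from $|1-e^{-i\vartheta}|^2=2(1-\cos\vartheta)$. ∎

The next two lemmas use only (4) and the fact that the sequences vanish for $k\le0$.

**Lemma 3.2.** *Let $\Lambda_N=\sum_{k=1}^N\|e_k\|+(\sum_{k=1}^N\eta_k)^{1/2}$. Then*

$$\max_{k\le N}\|z_k\|^2+\sum_{k=1}^N\big(\|v_k\|^2+f(z_k)\big)\le C\Lambda_N^2.$$

**Proof.** Choose $\lambda\in(0,1)$ with $5\lambda-3-\lambda^4=0$, and fix $1\le n\le N$. Set $w_k=z_k$ for $k\le n$ and $w_{n+j}=\lambda^jz_n$ for $j\ge1$. Then $(Mw)_k=0$ for $k>n$, and $(Dw)_k=0$ for $k\le0$.

For $1\le k\le n$, write $(Mw)_k=w_k+3(w_k-w_{k-1})+(w_k-w_{k+3})$. By (4),

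$$\langle g_k,(Mw)_k\rangle\ge5f(w_k)-3f(w_{k-1})-f(w_{k+3})-5\eta_k.$$

Convexity gives $0\le f(w_{n+j})\le f(z_n)$. Summing, we obtain

$$\sum_{k=1}^n\langle g_k,(Mw)_k\rangle\ge\sum_{k=1}^nf(z_k)-5\sum_{k=1}^n\eta_k.$$

With $\bar R=\max_{k\le N}\|z_k\|$, Lemma 3.1 now yields

$$\gamma(1-\lambda)^2\|z_n\|^2+\sum_{k=1}^n\big(\gamma\|v_k\|^2+f(z_k)\big)\le9\bar R\Lambda_N+5\Lambda_N^2.$$

Choosing $n$ with $\|z_n\|=\bar R$ shows that $\bar R\le C\Lambda_N$. Choosing $n=N$ completes the proof. ∎

We next bound the second differences without using the distance to $z^*$.

**Lemma 3.3.** *For all integers $m<N$ with $N\ge1$,*

$$\sum_{k=m+1}^N\|a_k\|^2\le C\Big(\|h_m\|^2+\|v_m\|^2+\sum_{k=m}^N(\eta_k+\|e_k\|^2)\Big).$$

**Proof.** We may replace all steps after $N$ by exact ones, so that $e_k=0$ and $\eta_k=0$ for $k>N$. Lemma 3.2 then gives $v\in\ell^2$.

Freeze the past by letting $z'_k,g'_k,\eta'_k$ be the values of $z,g,\eta$ at the index $\max(k,m)$. Then $g'_k\in\partial_{\eta'_k}f(z'_k)$ and $g'=e'-Dz'$, where

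$$e'_k=h_m\ \ (k\le m),\qquad e'_{m+1}=e_{m+1}-Kv_m,\qquad e'_k=e_k\ \ (k\ge m+2).$$

Put $\rho=3/4$ and $(\Phi q)_k=\sum_{j\ge0}\rho^jq_{k-j}$. Define $w=\Phi\nabla z'$ and $b=\Phi\nabla g'$. These sequences lie in $\ell^2$, vanish for $k\le m$, and satisfy

$$Dw=\nabla\Phi e'-b.\tag{7}$$

We first show that

$$\sum_k\langle b_k,(Mw)_k\rangle\ge-C\sum_{k=m}^N\eta_k.\tag{8}$$

Let $\phi_0=1$, $\phi_i=-(1-\rho)\rho^{i-1}$ for $i\ge1$, and $\phi_i=0$ for $i<0$. Let $\psi_j=5\phi_j-3\phi_{j-1}-\phi_{j+3}$. Then

$$b_k=\sum_i\phi_{k-i}g'_i,\qquad(Mw)_k=\sum_j\psi_{k-j}z'_j.$$

Define $E(i,j)=f(z'_j)-f(z'_i)-\langle g'_i,z'_j-z'_i\rangle$. We have $E(i,j)\ge-\eta'_i$, and $E(i,j)=0$ if $i=j$ or $i,j\le m$. Since $\phi$ and $\psi$ both sum to zero,

$$\langle b_k,(Mw)_k\rangle=-\sum_{i,j}\phi_{k-i}\psi_{k-j}E(i,j).$$

The identity $E(i,j)+E(j,i)=\langle g'_i-g'_j,z'_i-z'_j\rangle$ gives

$$\sum_i|E(i,i-n)|\le n^2\|\nabla g'\|_{\ell^2}\|\nabla z'\|_{\ell^2}+2(|n|+1)\sum_{k=m}^N\eta_k.$$

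As $\phi$ and $\psi$ decay geometrically, we may sum over $k$ and rearrange:

$$\sum_k\langle b_k,(Mw)_k\rangle=-\sum_{n\ne0}c_n\sum_iE(i,i-n),\qquad c_n=\sum_i\phi_i\psi_{i+n}.$$

Summing geometric series gives $\sum_i\phi_i\phi_{i+n}=\frac43\mathbf 1_{\{n=0\}}-\frac4{21}\rho^{|n|}$. Hence, for $n\ne0$,

$$-c_n=\tfrac4{21}\big(5\rho^{|n|}-3\rho^{|n-1|}-\rho^{|n+3|}\big)+4\cdot\mathbf 1_{\{n=1\}}+\tfrac43\mathbf 1_{\{n=-3\}}.$$

This is nonnegative, because $5-3\rho^{-1}-\rho^3>0$ and $5-3\rho-\rho^{-3}>0$. It also decays geometrically in $|n|$. Since $\sum_iE(i,i-n)\ge-(|n|+1)\sum_{k=m}^N\eta_k$, inequality (8) follows.

Next, $(Mw)_k=0$ for $k\le m-3$, so summation by parts gives

$$\sum_k\langle(\nabla\Phi e')_k,(Mw)_k\rangle=-\sum_{k\ge m-3}\langle(\Phi e')_k,(M\nabla w)_{k+1}\rangle.$$

Here $\|M\nabla w\|_{\ell^2}\le9\|\nabla w\|_{\ell^2}$, and

$$\sum_{k\ge m-3}\|(\Phi e')_k\|^2\le C\Big(\|h_m\|^2+\|v_m\|^2+\sum_{k=m+1}^N\|e_k\|^2\Big).$$

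Combine these facts with (7), (8), Lemma 3.1 and Young's inequality. This bounds $\|\nabla w\|_{\ell^2}^2$ by the right side in the statement.

Finally, $(\nabla z')_k=w_k-\rho w_{k-1}$, so $\|\nabla^2z'\|_{\ell^2}\le2\|\nabla w\|_{\ell^2}$. The sequence $\nabla^2z'$ equals $a_{m+1}+v_m$ at $k=m+1$, and equals $a_k$ for $k\ge m+2$. ∎

The following lemma produces the weights in (2). It concerns arbitrary vectors in a Hilbert space.

**Lemma 3.4.** *Let $p_0=h_0=0$, $\zeta_0=0$ and $\zeta_k\ge0$. Suppose that $p_k-p_{k-1}=e_k-h_k$ for $1\le k\le N$, and that*

$$\langle h_i-h_j,p_i-p_j\rangle+\tfrac14\|h_i-h_j\|^2\ge-\zeta_i-\zeta_j\qquad(0\le i,j\le N).\tag{9}$$

*Then*

$$\|h_N\|^2\le12\sum_{k=1}^N\frac{\zeta_k}{N+1-k}+6S_N\big((\|e_k\|)_k\big).$$

**Proof.** Unmarked sums run from $1$ to $N$. Take numbers $\epsilon_k>\|e_k\|$ and define

$$T_k=\sum_l\frac{\epsilon_l}{N+1-\min(k,l)},\qquad\lambda_k=\frac{\epsilon_k}{4T_k},\qquad\tau_k=\frac14+\frac{N-k}2-\sum_{l=k+1}^N\lambda_l.$$

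For $k\ge j$, we have $T_k\ge\frac1{N+1-j}\sum_{l=j}^N\epsilon_l$. Thus $\sum_{k=j}^N\lambda_k\le(N+1-j)/4$. It follows that

$$\tau_k\ge\frac{N+1-k}4\ \ (0\le k\le N),\qquad\frac12+\tau_k-\tau_{k-1}=\lambda_k,\qquad\sum_k\frac{\epsilon_k^2}{\lambda_k}=4S_N(\epsilon).\tag{10}$$

Let $V=\operatorname{diag}(1/\tau_1,\dots,1/\tau_N)$. Let $B$ be the symmetric matrix given by $(Bu)_k=2u_k-u_{k-1}-u_{k+1}$, with $u_0=0$ and $u_{N+1}=u_N$. The matrix $V+B$ is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Its inverse is therefore entrywise nonnegative. Put

$$W=V-V(V+B)^{-1}V=V(V+B)^{-1}B.$$

This matrix is symmetric, has nonpositive off-diagonal entries, and satisfies $W_{kk}\le1/\tau_k$. Its row sums are nonnegative, because $B\mathbf 1=(1,0,\dots,0)^\top$.

Multiply (9) by $-W_{ij}$ for $1\le i<j\le N$, and by the $j$-th row sum of $W$ for the pair $(0,j)$. Adding these inequalities gives

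$$\sum_k\big\langle(Wh)_k,\ p_k+\tfrac14h_k\big\rangle\ge-\sum_kW_{kk}\zeta_k\ge-\sum_k\frac{\zeta_k}{\tau_k}.\tag{11}$$

Let $u=(V+B)^{-1}Vh$ and $d_k=u_k-u_{k-1}$, so that $d_{N+1}=0$. Then

$$(Wh)_k=d_k-d_{k+1},\qquad h_k=u_k+\tau_k(d_k-d_{k+1}).$$

Write $\Sigma=\sum_k\tau_k\|d_k-d_{k+1}\|^2$. Summation by parts and the identity $2\langle d,d-d'\rangle=\|d\|^2-\|d'\|^2+\|d-d'\|^2$ give

$$\sum_k\langle(Wh)_k,p_k\rangle=\sum_k\langle d_k,e_k-h_k\rangle,\qquad\sum_k\langle(Wh)_k,h_k\rangle=\sum_k\|d_k\|^2+\Sigma,$$

$$2\sum_k\langle d_k,h_k\rangle=\|u_N\|^2+\sum_k(1+\tau_k-\tau_{k-1})\|d_k\|^2+\tau_0\|d_1\|^2+\Sigma.$$

Substituting into (11) and using (10), we get

$$\|u_N\|^2+\sum_k\lambda_k\|d_k\|^2+\tfrac12\Sigma\le2\sum_k\langle d_k,e_k\rangle+2\sum_k\frac{\zeta_k}{\tau_k}.$$

Now $2\langle d_k,e_k\rangle\le\lambda_k\|d_k\|^2+\epsilon_k^2/\lambda_k$ and $\Sigma\ge\frac14\|d_N\|^2$. Therefore

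$$\|u_N\|^2+\tfrac18\|d_N\|^2\le4S_N(\epsilon)+8\sum_k\frac{\zeta_k}{N+1-k}.$$

Since $h_N=u_N+\frac14d_N$, the Cauchy–Schwarz inequality bounds $\|h_N\|^2$ by $3/2$ times the left side. Let $\epsilon_k\downarrow\|e_k\|$. ∎

**Theorem 3.1.** *Suppose that (1) has a saddle point $z^*$, that $\|A\|\le\ell$, and that $rs>3\ell^2$. There is a constant $C$, depending only on $t=\ell/\sqrt{rs}$, such that the following hold for all tolerances and every run whose two starting points lie within distance $R$ of $z^*$.*

*(i) For every $N\ge1$, we have $G(z^N)\le C\Omega_N$.*

*(ii) The averages $(X^N,Y^N)=\frac1N\sum_{k=1}^Nz^k$ satisfy*

$$L(X^N,y^*)-L(x^*,Y^N)\le\frac CN\Big(R^2+\sum_{k=1}^N\delta_k+\Big(\sum_{k=1}^N\sqrt{\varepsilon_k}\Big)^2\Big).$$

*(iii) If $\sum\delta_k<\infty$ and $\sum\sqrt{\varepsilon_k}<\infty$, then $z^k$ converges weakly to a saddle point.*

**Proof.** (i) Put $p_k=z_k-Kv_k$. By (6),

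$$p_k-p_{k-1}=e_k-h_k,\qquad p_k=z_k+Kh_k-K(e_k+Ka_k).$$

By (4) and skew-adjointness, $\langle h_i-h_j,z_i-z_j\rangle\ge-\eta_i-\eta_j$. The term $Kh_k$ contributes nothing to $\langle h_i-h_j,p_i-p_j\rangle$. Moreover, $2\|K(e_k+Ka_k)\|^2\le2\|e_k\|^2+\|a_k\|^2$. Young's inequality therefore gives (9) with

$$\zeta_k=\eta_k+2\|e_k\|^2+\|a_k\|^2.\tag{12}$$

Fix $N$. For $1\le k\le N$, define

$$\omega_k=\eta_k+\|e_k\|^2+2\|e_k\|\sum_{l=k+1}^N\|e_l\|,\qquad\sigma_k=\omega_k+\|a_k\|^2,$$

and set both to zero for other $k$. By (5) and Lemma 2.3,

$$\sum_{k\le N}\frac{\omega_k}{N+1-k}=\sum_{k=1}^N\frac{\eta_k}{N+1-k}+S_N\big((\|e_k\|)_k\big)\le C\Omega_N.\tag{13}$$

Lemma 3.4 with horizon $m$, together with (6), gives

$$\|h_m\|^2+\|v_m\|^2\le C\sum_{k\le m}\frac{\sigma_k}{m+1-k}\qquad(m\le N).\tag{14}$$

For $m\le0$, both sides vanish. Inserting (14) into Lemma 3.3 yields

$$\sum_{k>m}\sigma_k\le C\sum_{k\le m}\frac{\sigma_k}{m+1-k}+C\sum_{k>m}\omega_k\qquad(m<N).\tag{15}$$

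It remains to remove the second differences from the right side of (14). Define

$$U_j=\sum_{k\le N-\lfloor2^j\rfloor}\frac{\sigma_k}{N+1-k}\qquad(j\ge-1).$$

For $j\ge0$, we average (15) over the $2^j$ integers $m$ with $N-2^{j+1}<m\le N-2^j$. For $k\le N-2^j$, the average of $\mathbf 1_{\{m\ge k\}}/(m+1-k)$ is at most $4(j+1)/(N+1-k)$. Indeed, if $N+1-k\le2^{j+2}$, use $\sum_{n\le2^j}1/n\le j+1$. Otherwise, $m+1-k\ge(N+1-k)/2$ for each such $m$. Hence

$$\sum_{k>N-2^j}\sigma_k\le C(j+1)U_j+C\sum_{k>N-2^{j+1}}\omega_k.$$

Since $U_{j-1}-U_j\le2^{1-j}\sum_{k>N-2^j}\sigma_k$, we obtain

$$U_{j-1}\le\big(1+C(j+1)2^{-j}\big)U_j+C2^{-j}\sum_{k>N-2^{j+1}}\omega_k.$$

The product $\prod_{j\ge0}(1+C(j+1)2^{-j})$ is finite, and $U_j=0$ for large $j$. Therefore

$$U_{-1}\le C\sum_{j\ge0}2^{-j}\sum_{k>N-2^{j+1}}\omega_k\le C\sum_{k\le N}\frac{\omega_k}{N+1-k}\le C\Omega_N,$$

where the last step is (13). By (14), $\|h_N\|^2\le C\Omega_N$. Since $\eta_N\le\Omega_N$, Lemma 2.2 proves (i).

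(ii) Apply Jensen's inequality to $f$, and use Lemma 3.2 and (5).

(iii) By Lemma 3.2, the sequence $z^k$ is bounded and $v\in\ell^2$. Hence $a,h\in\ell^2$, and the numbers (12) are summable. For every $z'\in\operatorname{dom}\theta$,

$$L(x^k,y')-L(x',y^k)\le\langle h_k,z^k-z'\rangle+\eta_k\longrightarrow0.$$

By weak lower semicontinuity, every weak cluster point is a saddle point. Inequality (9) for the pair $(0,k)$ gives

$$\|p_k\|^2-\|p_{k-1}\|^2\le2\langle e_k-h_k,p_k\rangle\le2\|e_k\|\|p_k\|+\tfrac12\|h_k\|^2+2\zeta_k.$$

The right side is summable, so $\|p_k\|$ converges. Since $v_k\to0$, so does $\|z^k-z^*\|$. The saddle point $z^*$ was arbitrary, and Opial's lemma [18] gives weak convergence. ∎

Lemma 3.4 also applies to the method of [3] without a smooth term.

**Corollary 3.1.** *In Algorithm 1, replace $2y^{k-1}-y^{k-2}$ by $y^{k-1}$, and replace $2x^{k-1}-x^{k-2}$ by $2x^k-x^{k-1}$. For this inexact Chambolle–Pock method, the bound in Theorem 3.1(i) holds whenever $rs>\ell^2$.*

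**Proof.** The operator $\Pi(x,y)=(x+r^{-1}A^*y,\ y+s^{-1}Ax)$ is self-adjoint on $Z$, with spectrum in $[1-t,1+t]$. By Lemma 2.1,

$$\hat g_k+Kz^k=\hat e_k-\Pi(z^k-z^{k-1})$$

for some $\hat g_k\in\partial_{\eta_k}\theta(z^k)$ and $\|\hat e_k\|\le\sqrt{2\varepsilon_k}$. For $k\ge1$, take

$$p_k=\Pi^{1/2}(z^k-z^*),\qquad h_k=\Pi^{-1/2}(\hat g_k+Kz^k),$$

$$e_k=\Pi^{-1/2}\hat e_k+\mathbf 1_{\{k=1\}}\Pi^{1/2}(z^0-z^*).$$

With $p_0=h_0=0$ and $\zeta_k=\eta_k$, the hypotheses of Lemma 3.4 hold. Lemmas 2.2 and 2.3 finish the proof. ∎

## 4. Worst-Case Examples

We now show that Theorem 3.1(i) is sharp for each individual choice of tolerances.

**Theorem 4.1.** *Fix $r,s,\ell>0$.*

*(i) Suppose that $rs>3\ell^2$. For all $N\ge1$, $R\ge0$ and all tolerances, there are a finite-dimensional problem with $\|A\|\le\ell$ and a run, started within distance $R$ of a saddle point, such that*

$$G(z^N)\ge c\,t^2\,\Omega_N.$$

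*Here $c>0$ is an absolute constant.*

*(ii) If $rs\le3\ell^2$, there are a problem with $\|A\|\le\ell$ and an exact run that does not converge and has constant positive gap.*

Part (ii) is the known rotation example; see [6].

**Proof.** Consider a block $\mathcal X=\mathcal Y=\mathbb R$ with $A=\kappa\sqrt{rs}$, where $0<\kappa\le t$. In the coordinate $\xi=\sqrt r\,x+i\sqrt s\,y$, the norm is $|\xi|$ and $K$ is multiplication by $i\kappa$. When $\theta=0$, we have $G(z)=\frac12\|Kz\|^2$. We use the recurrence

$$\xi_k=(1-2i\kappa)\xi_{k-1}+i\kappa\xi_{k-2}+b_k,\tag{16}$$

where $b_k=0$ corresponds to an exact unconstrained step. Its characteristic roots are

$$\mu_\pm=\tfrac12\big(1\pm\sqrt{1-4\kappa^2}\big)-i\kappa.$$

For $\kappa=1/\sqrt3$, one root is $e^{-i\pi/3}$. The exact run $\xi_k=e^{-ik\pi/3}$ has $G=1/6$, which proves (ii).

For (i), take $\kappa\le1/4$ and put

$$\Gamma_n=\frac{\mu_+^{n+1}-\mu_-^{n+1}}{\mu_+-\mu_-}.$$

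We have $|\mu_\pm|^2=\frac12(1\pm\sqrt{1-4\kappa^2})$. Thus $1-2\kappa^2\le|\mu_+|\le1$ and $|\mu_-|\le\sqrt2\,\kappa$. Also $\sqrt3/2\le\mu_+-\mu_-\le1$. It follows that

$$|\Gamma_n|\le2\ \text{ for all }n\ge0,\qquad|\Gamma_n|\ge\tfrac12\ \text{ if }\kappa^2(n+1)\le\tfrac1{16}.\tag{17}$$

It suffices to attain each of the three terms of (2) separately, and then choose the best example. The origin is a saddle point in all three.

*The initial distance.* Take one block with $\theta=0$, $\kappa=t/(4\sqrt{N+1})$, $\xi_0=\xi_{-1}=R$ and exact steps. Then $|\xi_N|=R|\Gamma_N+i\kappa\Gamma_{N-1}|\ge R/4$. Hence $G(z^N)\ge ct^2R^2/N$.

For the other two terms, use one block for each nonempty set

$$I_j=\{k\ge1:\ 2^j\le N+1-k<2^{j+1}\},\qquad j\ge0,$$

with $\kappa_j=t\,2^{-j/2}/4$. Start every block at zero, and perturb block $j$ only at times $k\in I_j$. Its state is $\xi^{(j)}_n=\sum_{k\in I_j,\,k\le n}\Gamma_{n-k}b_k$.

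For any complex numbers $q_k$, there are signs with $|\sum\pm q_k|\ge\frac12\sum|q_k|$: align either the real or the imaginary parts. By (17), we can therefore choose the signs of the $b_k$ so that

$$|\xi^{(j)}_N|\ge\tfrac14\sum_{k\in I_j}|b_k|,\qquad\max_n|\xi^{(j)}_n|\le2\sum_{k\in I_j}|b_k|.\tag{18}$$

*The dual tolerances.* Take $\theta=0$ and $b_k=\pm i\sqrt{2\varepsilon_k}$. The primal step is exact. The dual subproblem has objective error $\frac12|b_k|^2=\varepsilon_k$, so this is a run. Put $E_j=\sum_{k\in I_j}\sqrt{\varepsilon_k}$. By (18), $G(z^N)\ge ct^2\sum_j2^{-j}E_j^2$. On the other hand,

$$S_N(\sqrt\varepsilon)\le\sum_{j,j'}2^{-|j-j'|/2}\,(2^{-j/2}E_j)(2^{-j'/2}E_{j'})\le6\sum_j2^{-j}E_j^2.$$

*The primal tolerances.* Put $\Delta_j=\sum_{k\in I_j}\delta_k$ and $\rho_j=2\sqrt{\Delta_j}$, and omit blocks with $\Delta_j=0$. Let $\theta_2=0$, and let $\theta_1$ be the indicator function of the box $\{|\operatorname{Re}\xi^{(j)}|\le\rho_j\text{ for all }j\}$. For $k\in I_j$, take $b_k=\pm\delta_k/(2\rho_j)$.

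Since $\sum_{k\in I_j}|b_k|=\rho_j/8$, the bounds (18) give $|\xi^{(j)}_n|\le\rho_j/4$ for all $n$, and $|\xi^{(j)}_N|\ge\rho_j/32$. In particular, all iterates are feasible. The box has width $2\rho_j$ in coordinate $j$, and $2\rho_j|b_k|=\delta_k$. Hence $-b_k$, placed in that coordinate, belongs to $\partial_{\delta_k}\theta(z^k)$. So (16) defines a run with exact dual steps.

The point $z^N-Kz^N$ is also feasible. Testing Definition 2.3 at this point gives

$$G(z^N)\ge\tfrac12\|Kz^N\|^2\ge ct^2\sum_j2^{-j}\Delta_j\ge ct^2\sum_{k=1}^N\frac{\delta_k}{N+1-k}.\qquad∎$$

**Corollary 4.1.** *Let $rs>3\ell^2$, and fix the tolerances. Then $G(z^N)\to0$ for every run on every problem (1) with $\|A\|\le\ell$ and a saddle point if and only if $\Omega_N\to0$.*

*This holds if both of the following conditions are met:*

- *$\sum\delta_k<\infty$ or $\delta_k=o(1/\ln k)$;*
- *$\sum\varepsilon_k<\infty$ or $\varepsilon_k=o(1/k)$.*

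*It fails for $\delta_k=1/\ln(k+1)$, and it fails for $\varepsilon_k=1/k$.*

**Proof.** Sufficiency of $\Omega_N\to0$ is Theorem 3.1(i). For necessity, let $\Omega_N^{(n)}$ be (2) with $R=0$ and with the first $n$ tolerances of each kind set to zero. For fixed $n$, Lemma 2.3 gives

$$\Omega_N\le2\Omega_N^{(n)}+o(1).\tag{19}$$

If $\limsup\Omega_N>0$, we can thus choose $0=N_0<N_1<\cdots$ with $\inf_i\Omega_{N_i}^{(N_{i-1})}>0$. For each $i$, take the corresponding example from Theorem 4.1(i). It stays at zero through time $N_{i-1}$, and we continue it with exact steps after time $N_i$.

Form the Hilbert direct sum of these examples. At each time, finitely many components are nonzero and at most one takes an inexact step. We therefore have a run on a single problem. Its gap is at least that of any component, so $\inf_iG(z^{N_i})>0$.

The conditions on $\varepsilon_k$ and the summable case for $\delta_k$ follow from (19) and Lemma 2.3. For $\varepsilon_k=o(1/k)$, majorize the tail by an arbitrarily small multiple of $1/k$. The condition $\delta_k=o(1/\ln k)$ follows from

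$$\sum_{k=1}^N\frac{\delta_k}{N+1-k}\le\frac2N\sum_{k\le N/2}\delta_k+(1+\ln N)\max_{N/2<k\le N}\delta_k.\tag{20}$$

Each of the two excluded sequences gives $\Omega_N\ge1$. ∎

**Corollary 4.2.** *Let $rs>3\ell^2$, $R>0$, $\varepsilon_k=k^{-\alpha}$ and $\delta_k=k^{-\beta}$, with $\alpha>1$ and $\beta>0$. Over problems with $\|A\|\le\ell$ and runs started within distance $R$ of a saddle point, the worst-case value of $G(z^N)$ has exact order $\Psi_1(N)+\Psi_2(N)$, where*

$$\Psi_1(N)=\begin{cases}N^{-1},&\alpha>2,\\N^{-1}\ln^2N,&\alpha=2,\\N^{1-\alpha},&1<\alpha<2,\end{cases}\qquad\Psi_2(N)=\begin{cases}N^{-1},&\beta>1,\\N^{-\beta}\ln N,&0<\beta\le1.\end{cases}$$

**Proof.** By Lemma 2.3, the last term of (2) has order $N^{-1}(\sum_{k\le N}k^{-\alpha/2})^2$. The middle term is bounded above by (20), and below by $\max\{N^{-1},N^{-\beta}\ln N\}$. Apply Theorems 3.1 and 4.1. ∎

## 5. Conclusion

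For bilinear problems with a saddle point and $rs>3\|A\|^2$, formula (2) describes the worst-case last iterate of the inexact double primal-dual algorithm for arbitrary tolerances. Primal errors enter through a harmonic sum, and dual errors through a quadratic form in their square roots. The bounds match up to constants depending on the step-size ratio; we have not determined the best constants. The dimension of the examples in Theorem 4.1 grows logarithmically with $N$, and the necessity in Corollary 4.1 uses an infinite-dimensional problem. Better rates in a fixed finite dimension are not excluded.
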